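# When Computation Creates Structure: Epiplexity and the E versus NE Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the best efficient model of a dataset be far larger than the program that generated it? If so, what are the extra bits about? Finzi et al. (2026) introduced epiplexity to measure the size of this model, and conjectured that it can exceed the size of the generator. We prove a strong form of the conjecture under cryptographic and complexity assumptions, and we identify the complexity assumption that it takes.

Assuming one-way functions and witness encryption, we construct one fixed polynomial-time generator with the following property. The likelihoods of any nearly optimal efficient model of its output reveal which statements of logarithmic length have proofs of polynomial length. Unless NE collapses to E with small advice, a generator of $O(\log n)$ bits therefore produces $n$ bits of data with epiplexity $n^{\Omega(1)}$, for infinitely many $n$ and at every sufficiently large polynomial time bound.

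For autoregressive models, under a standard derandomization hypothesis, we prove a converse. Short generators can create superlogarithmic structure that survives every polynomial increase in compute **if and only if $\mathsf E\ne\mathsf{NE}$**. Our generator is also complete for pre-training: any good model of its data yields nearly optimal autoregressive models for all other short generators.

## 1 Introduction

A self-play system begins with the rules of a game and ends with a large network. The network seems to hold much more than the process that produced its training data. To make this impression precise, Finzi et al. (2026) defined the *epiplexity* $\mathrm S_T(X)$ of data $X$ as the length of the time-$T$ model that minimizes a two-part code for $X$. They proved that computation can create apparent randomness. Whether it can create *structure* they left as a conjecture, stated as the failure of the following property.

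> **Limited Epiplexity Increase Property** (Finzi et al., 2026, Section 5.3.1). There are constants $c_1,c_2$ such that every program $\mathrm G$ running in time $T_1$ satisfies $\mathrm S_{T_2}(G(U_k))\le|\mathrm G|+c_1$ whenever $T_2>T_1+c_2$.

Here $U_k$ is a uniform $k$-bit string. Existing lower bounds on epiplexity do not address this conjecture. They hide a key in the source and show that a good model must store part of it (Finzi et al., 2026; Park et al., 2026). The generator holds the whole key, so nothing is created. A proof needs a generator whose data force a model to know something that the generator neither stores nor has time to work out.

We answer three questions about such generators.

**Question 1: Can structure be created?** It can, under the assumptions of Section 2. A fixed generator produces data of polynomial epiplexity, however large a polynomial budget the observer has (Theorem 3). Under a stronger hardness hypothesis the epiplexity reaches $n^{1-\epsilon}$, close to the length of the data (Theorem 4).

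**Question 2: What is the created structure?** It is the table of which short statements are provable. Every good model of our source contains this table (Theorem 1). In the other direction, the table suffices to build a nearly optimal autoregressive model of any short generator (Theorem 5). Together these give the equivalence with $\mathsf E\neq\mathsf{NE}$ (Theorem 6).

**Question 3: Does it transfer?** For our source it transfers to every other short generator (Theorem 8).

The construction is short. The generator picks a statement without knowing whether it is true. It encrypts a seed so that any proof of the statement decrypts it, and then prints a long pseudorandom expansion of the seed. A model that stores a proof can predict the expansion. If the statement is false, no efficient model can. The pattern of the model's losses is therefore the pattern of true statements.

The lower bounds hold for the original model class of Finzi et al. and for autoregressive models. The matching converse is for autoregressive models. For the original class we prove a weaker necessary condition (Proposition 7).

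## 2 Background

### 2.1 Time-Bounded Models and Simple Sources

Logarithms are in base two. We fix a prefix-free universal machine that simulates other machines with polynomial overhead. Storing a string $z$ in a program costs $|z|+O(\log|z|)$ bits, and a program that runs in time $T$ has length at most $T$. We write $K^t(z)$ for the length of the shortest program that prints $z$ within $t$ steps.

We consider two classes of models on $\{0,1\}^n$.

- The class $\mathcal P_T$ of Finzi et al. contains the programs $\mathrm P$ that, within $T$ steps, can sample from a distribution $P$ and can evaluate $P(x)$ exactly.
- The *autoregressive* class $\mathcal A_T$ contains the programs that, given any prefix of length less than $n$, output within $T$ steps a dyadic probability that the next bit is 1.

In either class, $P(x)$ can be computed exactly in time $\mathrm{poly}(n,T)$. Time bounds are always large enough to admit the uniform distribution. **Statements hold for both classes unless we specify one.**

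**Definition 1 (Epiplexity; Finzi et al., 2026).** Let $\mathcal L(\mathrm P)=\mathbb E[\log 1/P(X)]$ be the loss of a model on $X$. Let $\mathrm P^\star$ minimize $|\mathrm P|+\mathcal L(\mathrm P)$ among time-$T$ models, with ties going to the shortest. Then
$$\mathrm S_T(X)=|\mathrm P^\star|,\qquad \mathrm H_T(X)=\mathcal L(\mathrm P^\star),\qquad \mathrm{MDL}_T(X)=\mathrm S_T(X)+\mathrm H_T(X).$$

**Definition 2 (Simple source).** A *simple source* is a sequence $X_n=G(1^n,r)\in\{0,1\}^n$, where $G$ is one fixed deterministic polynomial-time algorithm and $r$ is a uniform string of polynomial length.

A program of length $O(\log n)$ generates $X_n$, since it needs to store only $n$.

### 2.2 Short Statements with Long Proofs

Recall that $\mathsf E$ and $\mathsf{NE}$ are deterministic and nondeterministic time $2^{O(\ell)}$ on inputs of length $\ell$. They differ exactly when some unary language lies in $\mathsf{NP}\setminus\mathsf P$ (Book, 1974), or equivalently when some sparse language does (Hartmanis et al., 1985).

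The class $\mathsf E/a(\ell)$ allows at most $a(\ell)$ bits of advice for each input length. We say that **NE is incompressible** if some language in $\mathsf{NE}$ lies outside $\mathsf E/2^{\epsilon\ell}$ for some $\epsilon>0$.

**Definition 3 (Table).** Write $N=2^\ell$. A *verifier* is a predicate $V(i,w)$ on *statements* $i\in\{0,1\}^\ell$ and *witnesses* $w\in\{0,1\}^N$, computable in time $\mathrm{poly}(N)$. A statement is *true* if some witness is accepted for it. The *table* $\chi^V_N\in\{0,1\}^N$ records which statements are true.

The *universal verifier* parses $i$ as $\langle A\rangle v10\cdots0$, where $\langle A\rangle$ is a self-delimiting description of a deterministic machine. It accepts if $A$ accepts $(v,w)$ within $N$ steps, and it rejects malformed statements. We write $\chi_N$ for its table. Two facts follow directly from this definition.

- The bits of the tables $\chi_N$ form a language in $\mathsf{NE}$.
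- Every $L\in\mathsf{NE}$ has a constant $d$ such that, for $|v|=k\geq1$ and $N\ge2^{dk}$, the answer $L(v)$ is a bit of $\chi_N$ at an easily computed position.

### 2.3 Cryptography and Derandomization

**Assumption 1.** One-way functions and witness encryption for $\mathsf{NP}$ exist, both secure against polynomial-size circuits.

One-way functions give pseudorandom generators (PRGs) of any polynomial stretch (Håstad et al., 1999).

A *witness encryption* scheme (Garg et al., 2013a) has a randomized polynomial-time algorithm $\mathrm{Enc}$ and a deterministic polynomial-time algorithm $\mathrm{Dec}$. For a circuit $\phi$ and messages $s,s'\in\{0,1\}^\lambda$, it satisfies two conditions.

- If $\phi(w)=1$, then $\mathrm{Dec}(\phi,\mathrm{Enc}(\phi,s),w)=s$ always.
- For every polynomial $p$ there is a negligible $\mu$ with the following property. If $\phi$ is unsatisfiable and has size at most $p(\lambda)$, then circuits of size $p(\lambda)$ distinguish $\mathrm{Enc}(\phi,s)$ from $\mathrm{Enc}(\phi,s')$ with advantage at most $\mu(\lambda)$.

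Witness encryption follows from indistinguishability obfuscation (Garg et al., 2013b), which follows from well-studied assumptions (Jain et al., 2021). We pad ciphertexts to a fixed length and let $\mathrm{Dec}$ return a $\lambda$-bit string on every input.

**Assumption 2.** For some $\alpha>0$, some language in $\mathsf E$ requires circuits with SAT-oracle gates of size $2^{\alpha\ell}$ at all large lengths $\ell$.

We use this assumption only through a theorem of Klivans and van Melkebeek (2002), which extends Impagliazzo and Wigderson (1997). Under Assumption 2, one can print in time $\mathrm{poly}(\sigma)$ a list $W_\sigma$ of $\sigma$-bit strings such that every SAT-oracle circuit $\Gamma$ of size at most $\sigma$ satisfies
$$\Big|\Pr_{r\in W_\sigma}[\Gamma(r)=1]-\Pr[\Gamma(U_\sigma)=1]\Big|\le 1/\sigma. \tag{1}$$

## 3 Durable Epiplexity: Structure That More Compute Cannot Replace

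A model can be long merely because a shorter one narrowly misses the time limit. To exclude this effect, we ask how short a model can become when it is given more time and has only to match the old code length.

**Definition 4 (Durable epiplexity).** For $T\ge T_0$, let
$$\mathrm S_{T_0,T}(X)=\min\big\{|\mathrm P| : \mathrm P\text{ is a time-}T\text{ model and }|\mathrm P|+\mathcal L(\mathrm P)\le\mathrm{MDL}_{T_0}(X)\big\}.$$

A source has *superlogarithmic durable epiplexity* if there is a polynomial $T_0$ such that, for every polynomial $T\ge T_0$ and every $c$, we have $\mathrm S_{T_0,T}(X_n)>c\log n$ for infinitely many $n$. It has *polynomial durable epiplexity* if the same holds with $n^\delta$ in place of $c\log n$, for a fixed $\delta>0$.

**Basic Properties.**

1. $\mathrm S_{T,T}(X)=\mathrm S_T(X)$.
2. $\mathrm S_{T_0,T}(X)\le\mathrm S_{T'}(X)$ whenever $T_0\le T'\le T$.
3. If a time-$T$ model $\mathrm Q$ has $\mathcal L(\mathrm Q)\le\mathrm H_{T_0}(X)+a$ with $a\ge0$, then $\mathrm S_{T_0,T}(X)\le|\mathrm Q|+a$.

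Proof: see Appendix A.1.

By Property 2, a lower bound on durable epiplexity is a lower bound on ordinary epiplexity over the whole range of budgets.

## 4 A Simple Source Whose Good Models Are Large

### 4.1 The Source

Fix a verifier $V$. Let $\phi_i$ be a circuit for $V(i,\cdot)$ of size $\mathrm{poly}(N)$. Use security parameter $\lambda=N$, and let the ciphertext length $C=C(N)$ be an increasing polynomial. Put
$$b=\ell+C+2N^2,\qquad M=10Nb,\qquad R=\ell+C+M,$$
and let $g:\{0,1\}^N\to\{0,1\}^M$ be a PRG.

A *record* is the $R$-bit string
$$\big(\,i,\ \mathrm{Enc}(\phi_i,s),\ g(s)\,\big),$$
where $i\in\{0,1\}^\ell$ and $s\in\{0,1\}^N$ are uniform. We call the last field the *pad*. For $n\ge R$, the dataset $X_{N,n}$ consists of $D=\lfloor n/R\rfloor$ independent records, followed by zeros up to length $n$.

The **universal source** $X_n^\star$ is $X_{N,n}$ for the universal verifier and the largest $N$ with $R(N)\le n$. If there is no such $N$, it is all zeros. This is a simple source, and $N=n^{\Omega(1)}$.

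### 4.2 Likelihoods Reveal the Table

Let $\nu$ be the fraction of statements that are false. Call a model of $X_{N,n}$ *competent* if
$$\mathcal L(\mathrm P)\le D(\nu M+2b).$$

**Theorem 1.** *Under Assumption 1, there are a polynomial $T_0$ and a randomized polynomial-time oracle algorithm, the* probe, *with the following properties. For every polynomial $p$, all large $N$, and all $n,T$ with $R\le n\le p(N)$ and $T\le p(N)$:*

1. *$\mathrm{MDL}_{T_0(n)}(X_{N,n})\le D(\nu M+b)$.*
2. *Given $N$, $n$ and oracle access to the likelihoods of any competent time-$T$ model, the probe outputs $\chi^V_N$ with probability at least $0.9$.*

Proof: see Appendix A.2.

The probe is an ablation test. For each $i$, it replaces the pads of statement $i$ with noise and checks whether the loss rises.

Exact optimality is not required. Any model whose loss is within $Db\ge n/(22N)$ bits of $\mathrm H_{T_0}$ is competent. The theorem covers arbitrary joint models of the dataset, including those that learn from earlier records.

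One might try to show that an optimal model handles each true statement by adding a missing witness to it. That edit could break the time bound. Instead we make the pads so long that neglecting one true statement costs more than all the witnesses and ciphertexts together. We use the security of the encryption only for false statements, so we never need to extract a witness from a model.

**Corollary 2.** *In the setting of Theorem 1, fix $p$ and $\gamma>0$. There is a polynomial $t$ such that, for all large $N$, every competent time-$T$ model satisfies*
$$|\mathrm P|\ \ge\ K^{t(N)}(\chi^V_N)-N^\gamma-O(\log N).$$
*For $T\geq T_0$, the same bound holds for $\mathrm S_{T_0,T}(X_{N,n})$. Under Assumption 2, the term $N^\gamma$ can be dropped.*

Proof: see Appendix A.3.

### 4.3 Epiplexity Exceeds the Size of the Generator

**Theorem 3.** *Suppose that Assumption 1 holds and NE is incompressible. There are a polynomial $T_0$ and a constant $\delta>0$ such that, for every polynomial $T\ge T_0$,*
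$$\mathrm S_T(X^\star_n)\ \ge\ \mathrm S_{T_0,T}(X^\star_n)\ >\ n^\delta\qquad\text{for infinitely many }n.$$
*The generator of $X^\star_n$ has length $O(\log n)$. Hence the Limited Epiplexity Increase Property is false, and it remains false if the observer is given any polynomial in the generator's running time.*

Proof: see Appendix A.3.

The model is thus exponentially longer than the generator. With a stronger hardness hypothesis it approaches the largest possible length, $n+O(\log n)$.

**Theorem 4.** *Suppose that Assumption 1 holds, and let $\epsilon\in(0,1/4)$ be rational. Suppose that some $L\in\mathsf{NP}$ has truth tables $z_N\in\{0,1\}^N$, at input length $\log N$, with $K^{t(N)}(z_N)\ge N^{1-\epsilon}$ for every polynomial $t$ and all large $N$. Then there are a simple source and a polynomial $T_0$ such that, for every polynomial $T\ge T_0$ and all large $n$,*
$$\mathrm S_T(X_n)\ge\mathrm S_{T_0,T}(X_n)\ge n^{1-4\epsilon}.$$

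Proof: see Appendix A.4.

## 5 Which Structure Can Be Created

The table may look like a feature of one contrived source. In fact it accounts for the durable structure of every simple source.

**Theorem 5.** *Suppose that Assumption 2 holds, and use autoregressive models. For every simple source $X_n$ and polynomial $T_0$, there is a constant $d$ with the following properties for $n\geq 2$.*

1. *Given $n$ and $\chi_N$ for any $N\ge n^d$, a deterministic $\mathrm{poly}(N)$-time algorithm outputs a $\mathrm{poly}(n)$-time model whose loss is at most $\min_{\mathrm P\in\mathcal A_{T_0}}\mathcal L(\mathrm P)+5$.*
2. *Let $N$ be the least power of two with $N\ge n^d$. For every polynomial $t$ there is a polynomial $T\geq T_0$ with*
$$\mathrm S_{T_0,T}(X_n)\le K^{t(N)}(\chi_N)+O(\log n).$$

Proof: see Appendix A.6.

Under both assumptions, Corollary 2 and Theorem 5 bound the structure that simple sources can create from below and above by the same quantity, the time-bounded complexity of the table. The bounds agree up to polynomial changes of scale and logarithmic terms. This gives our main result.

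**Theorem 6 (Characterization).** *Suppose that Assumptions 1 and 2 hold, and use autoregressive models.*

1. *Some simple source has superlogarithmic durable epiplexity if and only if $\mathsf E\ne\mathsf{NE}$.*
2. *Some simple source has polynomial durable epiplexity if and only if NE is incompressible.*

*In each case, if any simple source has the property, then $X^\star$ does. Both "if" directions also hold for the class $\mathcal P_T$.*

Proof: see Appendix A.7.

In particular, $\mathsf E\ne\mathsf{NE}$ and the two assumptions already refute the Limited Epiplexity Increase Property in its original form.

The converse uses the fact that every next-bit predictor defines a normalized distribution. Membership in $\mathcal P_T$ instead involves a sum over all strings. For that class we obtain the following condition, where $\mathsf{ESPACE}$ denotes space $2^{O(\ell)}$.

**Proposition 7.** *Use the class $\mathcal P_T$, with no assumptions. If a simple source has superlogarithmic durable epiplexity, then $\mathsf E\ne\mathsf{ESPACE}$. If it has polynomial durable epiplexity, then $\mathsf{ESPACE}\not\subseteq\mathsf E/2^{\epsilon\ell}$ for some $\epsilon>0$.*

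Proof: see Appendix A.7.

An unconditional proof of durable creation would therefore separate $\mathsf P$ from $\mathsf{PSPACE}$.

## 6 Pre-Training and Transfer

Epiplexity counts the bits in a model without saying which tasks they help with. For the universal source we can name the tasks.

**Theorem 8 (Completeness).** *Suppose that Assumptions 1 and 2 hold. For every simple source $Y_k$ and polynomial $T'$, there are a constant $d$ and a randomized polynomial-time oracle algorithm with the following property.*

*Fix any polynomial $T$, let $k$ be large, and put $n=k^d$. Given the likelihoods of any competent time-$T(n)$ model of $X^\star_n$, the algorithm outputs a polynomial-time autoregressive model of $Y_k$. With probability at least $0.9$, its loss is within 5 bits of the least loss in $\mathcal A_{T'(k)}$.*

Proof: see Appendix A.7.

The pre-training data do not depend on the downstream source, apart from their length. The adaptation algorithm uses the downstream generator's code, but it never inspects the pre-trained program.

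## 7 Additional Related Work

Finzi et al. (2026) obtain epiplexity $\Omega(\log n)$ from keyed pseudorandom functions, and support their conjecture with experiments on induction. Park et al. (2026) prove that deleting a key from the data, or moving it to the end for a causal model, can raise epiplexity from constant to logarithmic. In these constructions the structure is a key that the source already holds.

Empirically, Su et al. (2026) train generators to maximize estimated epiplexity, and Cowsik et al. (2026) report transfer from self-play without natural data. Li (2026) gives a counterexample to ranking datasets for transfer by such proxies. Theorem 8 is a transfer guarantee for one specific source, and it is compatible with that counterexample.

The closest technical precedent is the use of witness encryption in hardness reductions. Huang et al. (2023) apply it to conditional time-bounded Kolmogorov complexity. Goldberg and Kabanets (2025), building on the gap learning problem of Applebaum et al. (2008), characterize witness encryption by the NP-hardness of learning. We borrow the idea that a witness yields a good hypothesis while a false statement permits none. Those works ask how hard it is to find or recognize a hypothesis for a given instance. We bound the length of every good model of one fixed source, and prove a converse.

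The link between log loss and pseudoentropy is developed by Vadhan and Zheng (2012). Our converse uses the isolation lemma of Valiant and Vazirani (1986), derandomized as in Klivans and van Melkebeek (2002). Some such step is to be expected, since search need not reduce to decision for $\mathsf{NE}$ relative to an oracle (Impagliazzo and Tardos, 1989).

Without time bounds, strings that have no simple model carry information about the halting problem (Gács et al., 2001; Vereshchagin and Shen, 2017). Our results give a time-bounded counterpart, with $\chi_N$ in the role of the halting sequence. When NE is incompressible, this table is computationally deep in the sense of Antunes et al. (2006).

Milovanov and Vereshchagin (2017) use complexity assumptions to construct individual strings that have no simple polynomial-time explanation. Goldreich and Meyer (1998) construct distributions that circuits, but not algorithms, can tell from uniform. Neither result gives large models for the output of a short efficient sampler.

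## 8 Discussion

Under our assumptions, the durable structure that a short generator can create consists of facts that are easy to state, can be checked given a proof, and are hard to find. The generator can pose these questions without answering them. Likelihood modeling then rewards exactly the models that know the answers.

**Learnability.** Durable structure cannot be cheap to find. If a deterministic polynomial-time procedure produced a model with loss close to $\mathrm H_{T_0}$, that procedure would itself be a short model, and Property 3 would apply. Our results concern which models are good, and they make no claim about what gradient descent finds.

Theorem 1 also applies to verifiers that read only $O(\log N)$ witness bits. For these, exhaustive search builds a competent model in polynomial time. Corollary 2 is then informative at inference budgets too small to rebuild the table. This is the familiar situation of expensive training followed by cheap inference.

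**Open problems.** We do not know whether witness encryption can be replaced by a weaker primitive. The exact condition for the class $\mathcal P_T$ lies between Theorem 6 and Proposition 7. Our source is artificial, and proving creation for a natural process, such as a cellular automaton with random initial conditions, remains open.

## Appendix Outline

Appendix A.1 proves two preliminary facts. Appendices A.2–A.4 prove the lower bounds. Appendices A.5 and A.6 turn the table into nearly optimal models. Appendix A.7 combines the two directions.

## A Proofs

### A.1 Basic Properties and Tables

**Proof of the Basic Properties.** When $T_0=T$, the admissible models in Definition 4 are exactly the minimizers in Definition 1. This gives Property 1.

For Property 2, the optimal time-$T'$ model is admissible because $\mathrm{MDL}_{T'}\le\mathrm{MDL}_{T_0}$.

For Property 3, if $|\mathrm Q|+a\le\mathrm S_{T_0}(X)$, then $\mathrm Q$ is admissible. Otherwise Property 2 gives $\mathrm S_{T_0,T}(X)\le\mathrm S_{T_0}(X)<|\mathrm Q|+a$. ∎

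**Lemma 9.**

1. *If $\mathsf E=\mathsf{NE}$, then $K^{t(N)}(\chi_N)=O(\log N)$ for some polynomial $t$.*
2. *NE is incompressible if and only if there is $\gamma>0$ such that, for every polynomial $t$, we have $K^{t(N)}(\chi_N)>N^\gamma$ for infinitely many $N$.*

**Proof.** Let $L_\chi\in\mathsf{NE}$ be the language of table bits. If $L_\chi\in\mathsf E$, a program that stores $\ell$ prints $\chi_N$ in time $\mathrm{poly}(N)$. This proves the first part.

For the second part, we show that the negations are equivalent. If NE is not incompressible, then $L_\chi\in\mathsf E/2^{\gamma\ell/2}$ for every $\gamma>0$. Storing the advice gives $K^{t(N)}(\chi_N)\le N^\gamma$ for some polynomial $t$ and all large $N$.

Conversely, suppose that such a bound holds for every $\gamma>0$. Given $\epsilon>0$ and $L\in\mathsf{NE}$ with constant $d$, take $\gamma=\epsilon/d$. For large $k$, a short program for $\chi_{2^{dk}}$ is an advice string of length at most $2^{\epsilon k}$ that decides $L$ at length $k$ in time $2^{O(k)}$. ∎

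### A.2 Likelihoods Reveal the Table

**Proof of Theorem 1.** Write $X=X_{N,n}$, and let $F$ be the set of false statements, so that $|F|=\nu N$.

**A reference model.** The program stores $n$, $N$, the table, and one witness $w_i$ for each true statement. Its length is at most $N+N^2+O(\log n)\le2N^2$ for large $N$.

In each record it predicts the statement $i$ and the ciphertext $c$ uniformly. If $i$ is false, it predicts the pad uniformly. If $i$ is true, it predicts the pad $g(\mathrm{Dec}(\phi_i,c,w_i))$ with certainty. It also predicts the trailing zeros with certainty.

Every conditional probability is $0$, $1/2$ or $1$. The model therefore has an implementation in either class that runs in a fixed polynomial time $T_0(n)$. By correctness of decryption, its loss is $D(\ell+C+\nu M)$. Since $D\ge1$, its two-part code length is at most $D(\nu M+b)$. This proves part 1.

**A bounded loss.** Let $\mathrm P$ be a competent time-$T$ model, and define
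$$\Lambda(x)=\min\{\lceil\log1/P(x)\rceil,\ n\},$$
with $\Lambda(x)=n$ when $P(x)=0$. Then
$$\mathbb E\Lambda(X)\le\mathcal L(\mathrm P)+1\le D(\nu M+2b)+1. \tag{2}$$
Also $2^{-\Lambda(x)}\le P(x)+2^{-n}$, so $\sum_x2^{-\Lambda(x)-1}\le1$. By Gibbs' inequality, every random variable $Y$ on $\{0,1\}^n$ satisfies
$$\mathbb E\Lambda(Y)\ge\mathrm H(Y)-1, \tag{3}$$
where $\mathrm H$ is Shannon entropy.

**Ablated datasets.** For a set $A$ of statements, form $X^A$ from $X$ by replacing the pad of every record whose statement lies in $A$ with a fresh uniform string. Given all statements and ciphertexts, the replaced pads are independent and uniform. Their expected number is $D|A|/N$. Therefore
$$\mathrm H(X^A)\ge DM|A|/N. \tag{4}$$

**Ablating false statements has almost no effect.** We claim that, for large $N$, every $A$ and every $B\subseteq F$ satisfy
$$\big|\mathbb E\Lambda(X^A)-\mathbb E\Lambda(X^{A\cup B})\big|\le1. \tag{5}$$

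Pass from one distribution to the other one record at a time. In a single step, condition on all other records and on the statement $i$ of the changing record. Nothing changes unless $i\in B\setminus A$. In that case $\phi_i$ is unsatisfiable, and we use the chain
$$(\mathrm{Enc}(\phi_i,s),g(s))\ \approx\ (\mathrm{Enc}(\phi_i,0^N),g(s))\ \approx\ (\mathrm{Enc}(\phi_i,0^N),U_M)\ \approx\ (\mathrm{Enc}(\phi_i,s),U_M).$$

The first and third links follow from the security of witness encryption, after fixing $s$ and the pad. The second follows from the security of $g$, after fixing the ciphertext.

Now $\Lambda=\sum_{j=1}^n\mathbf 1[\Lambda\ge j]$. With $\mathrm P$ and the conditioned values hardwired, each indicator has a circuit of size $\mathrm{poly}(N)$. The polynomial depends on $p$ and the construction, but not on $\mathrm P$, $A$ or $B$. Hence each link changes the mean of $\Lambda$ by at most $n\mu(N)$, for a single negligible function $\mu$. The total change is at most $3Dn\mu(N)\le1$, which proves (5).

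**Ablating a true statement raises the loss.** Put
$$\Delta_i=\mathbb E\Lambda(X^{\{i\}})-\mathbb E\Lambda(X).$$
If $i$ is false, (5) gives $|\Delta_i|\le1$. If $i$ is true, then (5), (3) and (4) give
$$\mathbb E\Lambda(X^{\{i\}})\ \ge\ \mathbb E\Lambda(X^{\{i\}\cup F})-1\ \ge\ DM\Big(\nu+\frac1N\Big)-2\ =\ D\nu M+10Db-2.$$
Subtracting (2) yields $\Delta_i\ge8Db-3\ge7Db$.

**The probe.** Both $X$ and $X^{\{i\}}$ can be sampled without knowing the table. The values of $\Lambda$ lie in $[0,n]$, and $n\le2DR\le22NDb$. By Hoeffding's inequality and a union bound, $O(N^2\log N)$ samples from each distribution estimate all $N+1$ means to within $Db$, with probability at least $0.9$.

The probe declares $i$ true when its estimate of $\Delta_i$ exceeds $4Db$. When the estimates are accurate, a false statement scores at most $2Db+1$ and a true one scores at least $5Db$. This proves part 2. ∎

### A.3 From the Probe to Epiplexity

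**Proof of Corollary 2.** Fix a competent $\mathrm P$. With $\mathrm P$ and $\chi^V_N$ hardwired, a circuit of size $\mathrm{poly}(N)$ decides whether a given random tape makes the probe succeed. At least $0.9$ of all tapes do.

We may take $\gamma$ rational. Use a PRG that stretches $\lceil N^\gamma\rceil$ bits to the length of the tape. For large $N$, some seed produces a successful tape. That seed, together with $\mathrm P$, $N$ and $n$, describes $\chi^V_N$ in time $\mathrm{poly}(N)$. Hence
$$K^{t(N)}(\chi^V_N)\le|\mathrm P|+N^\gamma+O(\log N).$$

Under Assumption 2, equation (1) gives a successful tape in $W_\sigma$ for some $\sigma=\mathrm{poly}(N)$. Its index and $\sigma$ cost only $O(\log N)$ bits.

Finally, by part 1 of Theorem 1, every model admissible in the definition of $\mathrm S_{T_0,T}$ is competent. ∎

**Proof of Theorem 3.** Take $\gamma$ from Lemma 9. Given a polynomial $T\ge T_0$, choose $p$ so that $n$ and $T(n)$ are at most $p(N)$ for the parameter $N$ of $X^\star_n$. Apply Corollary 2 with exponent $\gamma/2$. For infinitely many $N$, taking $n=R(N)$,
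$$\mathrm S_{T_0,T}(X_n^\star)\ \ge\ N^\gamma-N^{\gamma/2}-O(\log N)\ >\ n^\delta.$$
Here $\delta>0$ depends only on $\gamma$ and on the polynomial bound for $R$. Property 2 gives the bound on $\mathrm S_T$.

The generating program has length $O(\log n)$ and polynomial running time $T_1$. Given $c_1$ and $c_2$, choose a polynomial $T\geq T_0$ that exceeds $T_1+c_2$, or that exceeds any prescribed polynomial in $T_1$. Then $\mathrm S_T(X^\star_n)>|\mathrm G|+c_1$ for infinitely many $n$. ∎

### A.4 Nearly Maximal Epiplexity

**Proof of Theorem 4.** Let $N=2^\ell$ be the largest power of two with $N^{1+3\epsilon}\le n$. Use an $\mathsf{NP}$ verifier for $L$, so that the circuits $\phi_i$ and their witnesses have size $\mathrm{poly}(\ell)$.

Take $\lambda=\lceil N^\gamma\rceil$, where the rational number $\gamma\in(0,\epsilon)$ is small enough that the ciphertext length $C$ is at most $N$ for large $N$. Every polynomial in $n$ is bounded by a polynomial in $\lambda$, so the security arguments of Appendix A.2 still apply.

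Let $X_n$ be a single record with a $\lambda$-bit seed and pad length $M=n-\ell-C$. For large $n$ we have $M\ge n/2$. The reference model now has length $N\cdot\mathrm{poly}(\ell)$. Thus, for large $n$,
$$\mathrm{MDL}_{T_0}(X_n)\le\nu M+b,\qquad\text{where now }b=N^{1+\epsilon}.$$

Let $\mathrm P$ be admissible for $\mathrm S_{T_0,T}(X_n)$. Define $\Lambda$ as before, and let $a_i$ be the mean of $\Lambda(X_n)$ given that the statement is $i$. If $i$ is false, making the pad uniform changes $a_i$ by at most 1, by the argument for (5). Then (3) gives $a_i\ge M-2$.

Since $\frac1N\sum_ia_i\le\nu M+b+1$, it follows that
$$\frac1N\sum_{i\text{ true}}a_i\le b+3.$$
Call a true statement *exceptional* if $a_i>M/3$. There are at most $3N(b+3)/M=O(N^{1-2\epsilon})$ exceptional statements.

Estimate every $a_i$ to within $M/10$ by sampling, and declare $i$ true when its estimate is below $M/2$. With probability at least $0.9$, this classifies every nonexceptional statement correctly. Store the list of exceptional statements, and fix the random tape with a $\lambda$-bit PRG seed as in Appendix A.3. For some polynomial $t$, this gives
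$$N^{1-\epsilon}\ \le\ K^{t(N)}(z_N)\ \le\ |\mathrm P|+O(N^{1-2\epsilon}\log N).$$

Hence $|\mathrm P|\ge N^{1-\epsilon}/2\ge n^{(1-\epsilon)/(1+3\epsilon)}/4$ for large $n$. The exponent is strictly greater than $1-4\epsilon$, which completes the proof. ∎

### A.5 The Table Solves Search Problems

**Lemma 10.** *Suppose that Assumption 2 holds. Let $f(v,q)$ be a nonnegative integer function of $v\in\{0,1\}^k$ and $q\in\{0,1\}^{m(v)}$. Suppose that $m$ and $f$ are bounded by $2^{O(k)}$ and computable in time $2^{O(k)}$.*

*Then there are a constant $d$ and a deterministic algorithm that, given $v$ and $\chi_N$ with $N\ge2^{dk}$, outputs a minimizer of $f(v,\cdot)$ in time $\mathrm{poly}(N)$. Given any other $N$-bit string in place of $\chi_N$, it outputs some $q$ within the same time.*

**Proof.** Let $\theta^\star$ be the minimum value and $Q$ the set of minimizers. Read a random string as an affine map $h:\mathbb F_2^m\to\mathbb F_2^{m+1}$, and let $h_j$ denote its first $j$ coordinates.

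Put $j^\star=\lceil\log|Q|\rceil+1$ and $x=|Q|2^{-j^\star}$, so that $x\in(1/4,1/2]$. By pairwise independence, the probability that exactly one $q\in Q$ has $h_{j^\star}(q)=0$ is at least $x-x^2\ge3/16$.

With $v$, $\theta^\star$ and $j^\star$ hardwired, a SAT-oracle circuit of size $2^{O(k)}$ tests this event. It asks whether there is one solution and whether there are two. Choose $\sigma=2^{ck}\geq6$, with the constant $c$ large enough that $\sigma$ bounds both the circuit size and the description length of $h$. By (1), some element of $W_\sigma$ describes a map that isolates a minimizer.

Now define a language of tuples $(v,\theta,j,e,a)$, each of length $\Theta(k)$. A tuple belongs to the language if some $q$ satisfies
$$f(v,q)\le\theta,\qquad h_j(q)=0,\qquad q_a=1,$$
where $h$ is described by the $e$-th element of $W_\sigma$. This language is in $\mathsf{NE}$. So for a suitable $d$, all these answers are bits of $\chi_N$.

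For each of the $2^{O(k)}$ triples $(\theta,j,e)$, form the string whose $a$-th bit is the answer for $(v,\theta,j,e,a)$. Output whichever of these strings has the least value of $f$. The triple consisting of $\theta^\star$, $j^\star$ and an isolating $e$ produces the isolated minimizer. ∎

**Lemma 11.** *Under Assumption 2, if $K^{t(N)}(\chi_N)=O(\log N)$ for some polynomial $t$, then $\mathsf E=\mathsf{NE}$.*

**Proof.** Let $L\in\mathsf{NE}$. Set $f(v,q)=0$ if $q$ is a witness for $v$, and $f(v,q)=1$ otherwise. Take $d$ from Lemma 10 and put $N=2^{d|v|}$.

Run each of the $\mathrm{poly}(N)$ programs within the assumed length bound for $t(N)$ steps. Pass every $N$-bit output to the algorithm of Lemma 10, and accept if any run returns a witness.

This procedure never accepts a string outside $L$. It accepts every string in $L$, because one of the outputs is $\chi_N$. Its running time is $2^{O(|v|)}$. ∎

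### A.6 The Table Yields Nearly Optimal Models

**Proof of Theorem 5.** Let $X_n=G(1^n,r)$. Encode programs of length at most $T_0=T_0(n)$ as strings $q$ of length $T_0+1$, by appending a 1 and then zeros.

**Every string defines a model.** Given a prefix, run the program encoded by $q$ for $T_0$ steps. Let $\pi$ be its output if that output is a dyadic number in $[0,1]$, and let $\pi=1/2$ in every other case. Define $\mathrm P_q$ to predict the next bit to be 1 with probability
$$(1-\eta)\pi+\eta/2,\qquad \eta=2^{-\lceil\log n\rceil-1}.$$
This is a polynomial-time autoregressive model for every $q$.

Each bit receives probability at least $1/(8n)$. So $\log1/P_q(x)\le J$ for all $x$, where $J=n\lceil\log8n\rceil$.

If $q$ encodes $\mathrm P\in\mathcal A_{T_0}$, then $P_q(x)\ge(1-\eta)^nP(x)\ge P(x)/2$. Hence
$$\min_q\mathcal L(\mathrm P_q)\le\min_{\mathrm P\in\mathcal A_{T_0}}\mathcal L(\mathrm P)+1. \tag{6}$$

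**A deterministic score.** Put $\Lambda_q(r)=\lceil\log1/P_q(G(1^n,r))\rceil$. This is a sum of $J$ threshold indicators. Choose a polynomial $\sigma\ge J$ that bounds the length of $r$ and the circuit size of each indicator, uniformly in $q$.

By (1), the average of $\Lambda_q$ over $W_\sigma$ is within $J/\sigma\le1$ of its true mean. That mean lies in $[\mathcal L(\mathrm P_q),\mathcal L(\mathrm P_q)+1]$. Let $f(n,q)$ be the floor of the average. Then $f$ is computable in time $\mathrm{poly}(n)$, takes values in $\{0,\dots,J\}$, and satisfies
$$|f(n,q)-\mathcal L(\mathrm P_q)|\le2\qquad\text{for every }q. \tag{7}$$

**Optimizing the score.** Apply Lemma 10 with $v$ equal to the binary representation of $n$. For a suitable $d$, any table $\chi_N$ with $N\ge n^d$ yields a minimizer $q$ of $f(n,\cdot)$. By (6) and (7), the loss of $\mathrm P_q$ is at most $\min_{\mathrm P\in\mathcal A_{T_0}}\mathcal L(\mathrm P)+5$. This proves part 1.

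For part 2, let $\mathrm Q$ store $n$ and a shortest time-$t(N)$ program for $\chi_N$. On each prefix, it prints the table, recomputes $q$, and predicts as $\mathrm P_q$ does. It runs in polynomial time, and
$$|\mathrm Q|\le K^{t(N)}(\chi_N)+O(\log n),\qquad \mathcal L(\mathrm Q)\le\mathrm H_{T_0}(X_n)+5.$$
Property 3 gives the stated bound. ∎

### A.7 Characterization and Completeness

**Proof of Theorem 6.** Suppose that $X^\star$ does not have superlogarithmic durable epiplexity, in either model class. For the $T_0$ of Theorem 1, there are then a polynomial $T$ and a constant $c$ with $\mathrm S_{T_0,T}(X_n^\star)\le c\log n$ for all large $n$. Corollary 2, under Assumption 2, gives $K^{t(N)}(\chi_N)=O(\log N)$ for some polynomial $t$. Lemma 11 then gives $\mathsf E=\mathsf{NE}$.

Conversely, suppose that $\mathsf E=\mathsf{NE}$. By Lemma 9 and Theorem 5, for every simple source and every polynomial $T_0$ there is a polynomial $T$ with $\mathrm S_{T_0,T}(X_n)=O(\log n)$ in the autoregressive class. This proves part 1.

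The "if" direction of part 2 is Theorem 3. For the other direction, suppose that NE is not incompressible. Fix a simple source, a polynomial $T_0$ and $\delta>0$. Take $d$ from Theorem 5, and note that it does not depend on $t$.

By Lemma 9, some polynomial $t$ satisfies $K^{t(N)}(\chi_N)\le N^{\delta/(2d)}$ for all large $N$. Since $N\le2n^d$, Theorem 5 gives a polynomial $T$ with $\mathrm S_{T_0,T}(X_n)=O(n^{\delta/2})$. So the source does not have polynomial durable epiplexity. ∎

**Proof of Proposition 7.** Fix a simple source and a polynomial $T_0$. The following steps take space $\mathrm{poly}(n)$.

1. Enumerate the programs of length at most $T_0$.
2. Test each for membership in $\mathcal P_{T_0}$, by enumerating all inputs and all random tapes of length $T_0$.
3. For each member, compute $\mathbb E\lceil\log1/P(X_n)\rceil$ exactly, allowing the value $\infty$, by enumerating the generator's random strings.

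Let $\mathrm Q_n$ be the first minimizer. Its loss is at most $\mathrm H_{T_0}(X_n)+1$. Pad its code to length $T_0+1$, and index the bits by $n$ and a position, using a common input length $\Theta(\log n)$ for each $n$. These bits form a language in $\mathsf{ESPACE}$.

If this language is in $\mathsf E$, then $\mathrm Q_n$ can be printed in polynomial time from $O(\log n)$ bits. If it is in $\mathsf E/2^{\epsilon\ell}$ for every $\epsilon>0$, then $\mathrm Q_n$ can be printed in polynomial time from $n^{\delta}$ bits, for every $\delta>0$. In each case, apply Property 3 to the program that prints $\mathrm Q_n$ and then runs it. This proves the contrapositives of both claims. ∎

**Proof of Theorem 8.** Apply Theorem 5 to $Y_k$ and $T'$, and call the resulting constant $d'$. The parameter of $X_n^\star$ satisfies $N=n^{\Omega(1)}$. We can therefore choose $d$ so that $n=k^d$ gives $N\ge k^{d'}$ for all large $k$.

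Run the probe of Theorem 1 on the given model. With probability at least $0.9$, it returns $\chi_N$. Pass its output to the algorithm in part 1 of Theorem 5. Both steps take time polynomial in $k$. ∎
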